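# The Optimal Convergence Rate of Ada-BlockLISTA Without False Alarms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ada-BlockLISTA is an unfolded network with a separate weight matrix for each of the $Q$ blocks of a dictionary. Under a coherence condition, it converges linearly and none of its layers activates an empty block. We ask how far this guarantee extends when the dictionary and all weights are unrestricted. For $N$ measurements, block length $P$ and $s\approx\alpha\sqrt{N/P}$ active blocks, we show that the best contraction factor on large redundant dictionaries tends to $\min\{\alpha,1\}$. The coherence analysis certifies at best $2\alpha$. We then prove that even arbitrarily slow convergence requires $N\ge cP\min\{Q,s^2\}$, using a matrix-valued form of Foster's theorem on electrical networks. We also bound the rate and depth of networks whose weights change between layers, and apply the results to frequency agile radar.

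**Index Terms:** block-sparse recovery, deep unfolding, false alarms, linear convergence, maximum principle, frequency agile radar

## 1. Introduction

Deep unfolding turns iterative shrinkage into a trainable network [2]. The convergence proofs in [3–6] share one plan: the thresholds keep every iterate inside the true support, and a coherence bound makes the error contract there.

Fu, Monardo, Huang and Liu [1] carry out this plan for Ada-BlockLISTA, which learns one $N\times N$ matrix per block. In their radar application a block is a velocity cell, so the support property says that no layer reports a target that is absent. They note that their condition may not be necessary. Since their network has $QN^2$ free weights, it is natural to ask whether some choice of these weights gives the same guarantee faster, or for many more targets.

Earlier lower bounds do not settle this question.

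- The Welch bound [7] and the limits of performance in [8, 9] restrict particular sufficient conditions.
- Liu et al. [4] rule out superlinear convergence for networks without false positives, but their bound on the contraction factor is exponentially small in $s$.
- Garg, Kleinberg and Peng [10] prove a nearly quadratic measurement bound for scalar signals and a decoder with one linear layer.
- Rauhut [11] proves that greedy methods fail on some sparse signals for random partial Fourier matrices.

We treat every dictionary, every block length and unbounded depth. The main difficulty comes from the per-block weights. They replace the Gram matrix by an essentially arbitrary matrix of rank at most $N$, so neither symmetry nor positivity is available.

Section 2 reviews the network and derives a necessary condition. Section 3 states the main results, and Section 4 applies them to range-Doppler estimation. The main proofs are in the Appendix.

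*Notation:* A vector $x\in\mathbb C^{PQ}$ has blocks $x_q\in\mathbb C^P$, and its support is the set of its nonzero blocks. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We write $\|x\|_{2,1}=\sum_q\|x_q\|$, $\|x\|_{2,\infty}=\max_q\|x_q\|$ and $\hat w=w/\|w\|$. Matrix subscripts refer to $P\times P$ blocks, and $S+j$ means $S\cup\{j\}$.

## 2. System Model and a Necessary Condition

### 2.1 System Model and Review of Ada-BlockLISTA

We observe $y=\Phi x^*$, where $\Phi=[\Phi_1,\dots,\Phi_Q]\in\mathbb C^{N\times PQ}$ and $N\le PQ$. The signal lies in the set $\mathcal X(\zeta,s)$ of vectors with at most $s\le Q$ nonzero blocks, each of norm at most $\zeta$. Omitting noise only strengthens our lower bounds.

Starting from $x^{(0)}=0$, the network computes

$$x_q^{(t+1)}=\eta_{\theta^{(t)}}\!\left(x_q^{(t)}+\gamma^{(t)}\Phi_q^HW_q^H\big(y-\Phi x^{(t)}\big)\right),\qquad \eta_\theta(z)=z\,(1-\theta/\|z\|)_+ . \tag{1}$$

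The weights $W_q$, steps $\gamma^{(t)}$ and thresholds $\theta^{(t)}>0$ are arbitrary. Let $G$ be the matrix with blocks $G_{qj}=\Phi_q^HW_q^H\Phi_j$. Its rank is at most $N$.

**Definition 1.** The network is *false-alarm-free* if $\operatorname{Supp}(x^{(t)})\subseteq\operatorname{Supp}(x^*)$ for all $t$ and all $x^*\in\mathcal X(\zeta,s)$. It has *rate* $\rho\in(0,1)$ if there is a constant $C$ with $\|x^{(t)}-x^*\|_{2,1}\le C\rho^t$ for all such $t$ and $x^*$. The constant may depend on the network and the dimensions.

Theorem 2 of [1] gives a false-alarm-free network with rate

$$(P-1)\tilde\nu_I+(2s-1)P\tilde\mu_B \tag{2}$$

whenever this number is below one. Here $\tilde\nu_I$ and $\tilde\mu_B$ are the sub-coherence and block coherence of $\gamma^{(t)}G$, whose diagonal entries are normalized to one.

### 2.2 The Maximum Principle

**Definition 2.** For $\rho<1$, the matrix $G$ satisfies $\mathrm{MP}(s,\rho)$ if every nonzero $s$-block-sparse $x$ has $Gx\ne0$ and

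$$\|(Gx)_q\|\le\rho\|Gx\|_{2,\infty}\quad\text{whenever }x_q=0 .$$

This is a version of the exact recovery condition [12] for blocks [13] and a separate sensing dictionary [14].

**Lemma 1.** *Suppose that (1) is false-alarm-free and that every nonzero $x^*\in\mathcal X(\zeta,s)$ produces at least one nonzero iterate. Then $G$ satisfies $\mathrm{MP}(s,\rho)$ for some $\rho<1$. If the network has rate $\rho$, this value of $\rho$ may be used.*

For the converse direction we use the argument of [1, 4], with the error measured in the Euclidean norm.

**Lemma 2.** *Suppose that $\|G_{qj}\|\le\mu$ for $q\ne j$, where $\mu>0$, and that $\|G_{SS}-I\|\le\delta$ for $|S|\le s$. If $\rho=s\mu+\delta<1$, then $\gamma^{(t)}=1$ and $\theta^{(t)}=s\mu\zeta\rho^t$ give a false-alarm-free network with $\|x^{(t)}-x^*\|_{2,1}\le s\zeta\rho^t$.*

## 3. Convergence Analysis

Let $\rho^\star(N,P,Q,s)$ be the infimum of the rates of false-alarm-free networks (1), over all dictionaries and all parameters. Set $\rho^\star=1$ if there is no such network.

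**Theorem 1 (Optimal rate).** *Put $d=N/P$. Suppose that $d\to\infty$, $Q/d\to\infty$ and $s/\sqrt d\to\alpha\in(0,\infty)$, while $P$ varies arbitrarily. Then*

$$\liminf\rho^\star\ge\min\{\alpha,1\}.$$

*There is an absolute constant $\epsilon_1>0$ such that $\rho^\star\to\min\{\alpha,1\}$ if in addition $Q\le d^{1+\epsilon_1}$.*

Theorem 1 leaves room for a very slow network that handles many more targets. The next result excludes this.

**Theorem 2 (Any speed of convergence).** *If a matrix $G$ with $Q\times Q$ blocks satisfies $\mathrm{MP}(s,\rho)$ for some $\rho<1$, then*

$$\operatorname{rank}G\ge cP\min\{Q,s^2\},$$

*where $c>0$ is absolute. In particular, $N\ge cP\min\{Q,s^2\}$ under the hypotheses of Lemma 1.*

Finally, we allow new weights in every layer, as in [3].

**Theorem 3 (Layer-dependent weights).** *Replace $W_q$ in (1) by arbitrary matrices $W_q^{(t)}$, and suppose that the network is false-alarm-free. Put*

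$$\omega=\min\{s,\sqrt Q\}\sqrt{P/N-1/Q}.$$

1. *If the network has rate $\rho$, then $\rho/(1-\rho)\ge\omega$.*
2. *If every signal with a single nonzero block, of norm $\zeta$, produces a nonzero iterate within $T$ layers, then $T\ge\omega$.*

We add three remarks.

- **The coherence analysis loses a factor of two.** If (2) is below one, the diagonal blocks of $\gamma^{(t)}G$ have norm at most 2. Inequality (F3) of the Appendix then gives $(P\tilde\mu_B)^2\ge1/d-4/Q$, so (2) is at least $2\alpha-o(1)$.
- **Learned weights do not improve on the best dictionary.** For $\alpha<1$, the limit in Theorem 1 is attained with $W_q=I$ on the chirp matrices of Bourgain et al. [15]. Theorem 2 is also sharp up to its constant for $Q\le s^4$. To see this, apply Lemma 2 with $\delta=(s-1)\mu$ to any $Q$ chirps of prime length $p\in[4s^2,8s^2]$, tensored with $I_P$, or to $\Phi=I$ if $Q\le p$.
- **Theorem 2 is not a coherence bound in disguise.** The scalar matrix $(t^{|i-j|})$ with $0<t<1$ has a strictly diagonally dominant inverse. It therefore satisfies the maximum principle for every $s$, although its coherence $t$ may be arbitrarily close to one.

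| Weights | Achievable rate, if below 1 | Lower bound on the rate |
|---|---|---|
| Per block, certified by (2) | $2\alpha$ | $2\alpha$ |
| Per block, unrestricted | $\alpha$ | $\min\{\alpha,1\}$; no convergence if $\alpha>c^{-1/2}$ |
| Per block and per layer | $\alpha$ | $\alpha/(1+\alpha)$ |

**Table 1.** Limiting rates without false alarms in the regime of Theorem 1, with $Q\le d^{1+\epsilon_1}$.

## 4. Application to Range-Doppler Estimation

A frequency agile radar with $N$ pulses, $P\ge2$ carriers, code $C_n\in\{0,\dots,P-1\}$ and $Q=N$ velocity cells has the narrowband dictionary [1, 18]

$$[\Phi_q]_{n,p}=N^{-1/2}\exp\{-2\pi\mathrm i\,(pC_n/P+qn/N)\}.$$

**Proposition 1.** *Let $s\le\sqrt N$. For every code and all weights, even layer-dependent ones, a false-alarm-free network with rate $\rho$ satisfies*

$$\rho/(1-\rho)\ge s\sqrt{(P-1)/N}.$$

*If $r=P+1$ is a prime power and $N=r^m-1$ with $m\ge2$, then some code and a single diagonal weight matrix attain*

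$$\rho=(2s-1)\sqrt{(P+1)/(N+1)}$$

*without false alarms, whenever this number is below one.*

*Proof.* The first claim is Theorem 3. For the second we use Bose's affine difference sets [19].

Let $g$ generate $\mathbb F_{r^m}^{\times}$, and label the carriers by $\mathbb F_r^\times$. If $\operatorname{Tr}g^n\ne0$, give pulse $n$ the carrier $\operatorname{Tr}g^n$ and the weight $N/(Pr^{m-1})$. Give the other pulses any carrier and weight zero.

As in [18], the $P$-point DFT diagonalizes every $G_{qj}$. The eigenvalues are

$$r^{1-m}\sum_{\operatorname{Tr}z=a}\chi(z),\qquad a\in\mathbb F_r^\times,\qquad \chi(g^n)=e^{2\pi\mathrm i(q-j)n/N}.$$

For $q=j$ they equal one. For $q\neq j$, take a nontrivial additive character $\psi$ of $\mathbb F_r$. The sum equals

$$\frac1r\sum_{b\in\mathbb F_r^\times}\psi(-ab)\bar\chi(b)\sum_{z\ne0}\chi(z)\psi(\operatorname{Tr}z).$$

The two Gauss sums have moduli at most $r^{1/2}$ and $r^{m/2}$. Lemma 2 therefore applies with $\mu=r^{(1-m)/2}$ and $\delta=(s-1)\mu$. ∎

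The lower bound does not use the form of $\Phi$, so it also holds for the wideband dictionary of [1].

## 5. Conclusion

We determined the best asymptotic rate at which Ada-BlockLISTA can converge without false alarms. We also showed that no per-block weights take the network beyond order $\sqrt{N/P}$ targets on a sufficiently redundant dictionary. These statements concern worst-case signals.

Our constant $c=10^{-10}$ is not optimized, and we have not decided whether slow convergence is possible for $1\le\alpha\le c^{-1/2}$. We also leave open whether the measurement bound of Theorem 2 holds for layer-dependent weights at unlimited depth.

## Appendix A. Proofs

Call a family $(B_l)$ of $P\times P$ matrices a *$\beta$-row* if $\sum_l\|B_l^Hu\|\le\beta\|u\|$ for all $u$. We use three standard facts.

**(F1)** By duality, $(B_l)$ is a $\beta$-row if and only if $\|\sum_lB_lx_l\|\le\beta\sup_l\|x_l\|$ for all $(x_l)$.

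**(F2)** If $b_1,\dots,b_Q\ge0$ and any $s$ of them sum to at most $\beta$, then $\sum_jb_j^2\le\beta^2\max\{1,Q/s^2\}$ (compare [8]). Indeed, if $b$ is the $s$-th largest entry, the sum is at most $\beta(\beta-(s-1)b)+(Q-s)b^2$. This is convex in $b\in[0,\beta/s]$, so it suffices to check the endpoints.

**(F3)** Every square matrix $Z$ satisfies $|\operatorname{tr}Z|^2\le\|Z\|_F^2\operatorname{rank}Z$.

### A.1 Proofs of Lemmas 1 and 2

We first allow layer-dependent weights. Let $G^{(t)}$ be the matrix $G$ of layer $t$ multiplied by $\gamma^{(t)}/\theta^{(t)}$, and put

$$\|x\|_{[t]}=\max\Big\{\|x\|_{2,\infty}/\zeta,\ \max_{r<t}\|G^{(r)}x\|_{2,\infty}\Big\}.$$

An $s$-block-sparse $x$ has $\|x\|_{[t]}\le1$ exactly when it lies in $\mathcal X(\zeta,s)$ and its iterates up to $x^{(t)}$ vanish. Feed $x/\|x\|_{[t]}$ to the network. The absence of false alarms gives

$$\|(G^{(t)}x)_q\|\le\|x\|_{[t]}\quad\text{if }x_q=0, \tag{3}$$

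and rate $\rho$ gives

$$\|x\|_{2,1}\le C\rho^t\|x\|_{[t]}. \tag{4}$$

*Proof of Lemma 1.* Now every $G^{(t)}$ is a multiple of $G$. Fix a nonzero $s$-block-sparse $x$. Let $m=\|Gx\|_{2,\infty}$, and let $m'$ be the largest $\|(Gx)_q\|$ with $x_q=0$, or zero if there is no such $q$.

If $m'=m$, then (3) shows that $\|x\|_{[t]}$ is constant in $t$. The signal $x/\|x\|_{[0]}$ then never produces a nonzero iterate. Hence $m'<m$, and compactness gives a uniform ratio below one.

If $m'>0$, then (3) gives $\|x\|_{[t+1]}\le(m/m')\|x\|_{[t]}$. When the network has rate $\rho$, comparison with (4) forces $m'\le\rho m$. ∎

*Proof of Lemma 2.* Let $S=\operatorname{Supp}(x^*)$ and $e=x^{(t)}-x^*$. Assume inductively that $e$ is supported in $S$ and $\|e\|\le\sqrt s\,\zeta\rho^t$.

For $q\notin S$, the input of the shrinkage has norm at most $\mu\|e\|_{2,1}\le\theta^{(t)}$, so block $q$ stays zero. On $S$, the input is $x_S^*+(I-G_{SS})e_S$, and shrinkage moves each block by at most $\theta^{(t)}$. The new error therefore has norm at most $\delta\|e\|+\sqrt s\,\theta^{(t)}\le\sqrt s\,\zeta\rho^{t+1}$. ∎

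### A.2 Proof of Theorem 1

**Step 1: Upper bound.** We use Theorem 1 of [15] together with its construction. There is an $\epsilon_0>0$ such that, for each large prime $p$ and $p\le Q\le p^{1+\epsilon_0}$, some $Q$ distinct chirps

$$p^{-1/2}\big(e^{2\pi\mathrm i(az^2+bz)/p}\big)_{z\in\mathbb F_p}$$

form a matrix $\Psi$ whose restricted isometry constant of order $\lfloor p^{1/2+\epsilon_0}\rfloor$ is at most $p^{-\epsilon_0}$. Distinct chirps have inner products of modulus at most $p^{-1/2}$.

Take $\epsilon_1=\epsilon_0/2$ and the largest prime $p\le d$, so that $p/d\to1$. Let $\Phi=\Psi\otimes I_P$, padded with zero rows, and let $W_q=I$. For $\alpha<1$, Lemma 2 gives the rate $\alpha+o(1)$. For $\alpha\ge1$, the upper bound is trivial.

**Step 2: Normalization.** Suppose that the lower bound fails. By Lemma 1, along a subsequence $G$ satisfies $\mathrm{MP}(s,\rho)$ with a fixed $\rho<\min\{\alpha,1\}$. Fix $a\in(\rho,\min\{\alpha,1\})$ and $\epsilon\in(0,1)$ such that

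$$a(1+\epsilon)<\alpha,\qquad a(1-\epsilon)>\rho(1+2\epsilon). \tag{5}$$

Let $K$ be a large constant depending on $\alpha,\rho,\epsilon$. Terms $O(1)$ may depend on all these constants, but not on $d$ or $P$.

The maximum principle passes to principal block submatrices, and it makes each $G_{jj}$ invertible. It also survives right multiplication by an invertible block-diagonal matrix. We may therefore assume that $Q=\lceil K^2d\rceil$ and $G_{jj}=I$.

Let $\Gamma$ be the maximum of $\|Gx\|_{2,\infty}$ over $\mathcal X(1,s)$. Splitting off the block $x_q$ gives $\|(Gx)_q\|\le1+\rho\Gamma$, so $\Gamma\le1/(1-\rho)$. Taking convex combinations, we obtain for all $x$

$$\|Gx\|_{2,\infty}\le\frac{\max\{\|x\|_{2,\infty},\ \|x\|_{2,1}/s\}}{1-\rho}. \tag{6}$$

Moreover, any $s$ off-diagonal blocks in one block row form a $\rho\Gamma$-row. By (F2),

$$\sum_{i\ne j}\|G_{ji}^Hu\|^2=O(1)\quad\text{for all $j$ and all unit vectors $u$.} \tag{7}$$

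**Step 3: A diffuse vector that imitates one target.** Let $\Pi$ be the orthogonal projector onto $(\ker G)^\perp$. Choose a block $q$ and a unit vector $v\in\mathbb C^P$ uniformly at random, and put $h=\Pi(e_q\otimes v)$. Then $(Gh)_j=G_{jq}v$ and $\mathbb E\,hh^H=\Pi/(PQ)$. Hence $\mathbb E\|h\|^2\le d/Q$. By (7), the quantity

$$Y=\sum_{j\ne q}\|G_{jq}v\|^2+\sum_j\sum_{i\ne j}\|G_{ji}h_i\|^2$$

satisfies $\mathbb EY\le\frac2{PQ}\sum_j\sum_{i\ne j}\|G_{ji}\|_F^2=O(1)$.

By Markov's inequality we can fix $q$ and $v$ with $\|h\|^2\le(1+\epsilon)^2d/Q$ and $Y=O(1)$. In particular, $\|h\|\le2/K$ and $\|h\|_{2,1}\le(1+\epsilon)\sqrt d$. Define

$$J=\big\{i\ne q:\ \sqrt d/(KQ)\le\|h_i\|\le K\sqrt d/Q\big\},$$

and let $h'$ be the part of $h$ outside $J$. The small blocks, the large blocks and block $q$ contribute at most $\sqrt d/K$, $4\sqrt d/K$ and $2/K$ to $\|h'\|_{2,1}$. For large $K$, inequality (6) thus gives $\|Gh'\|_{2,\infty}\le\epsilon$.

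**Step 4: Sparsification.** We use Maurey's sampling argument. Put each $i\in J$ into a set $S$ independently with probability $p_i=a\|h_i\|=O(d^{-1/2})$. Let $x_i=\hat h_i$ on $S$ and $x_i=0$ elsewhere. Then $\mathbb Ex=a(h-h')$. By (5) and Chebyshev's inequality, $|S|\le s$ with probability $1-o(1)$.

Put $b_i=\|G_{qi}^Hv\|$. By (7), $\mathbb E\sum_{i\in S}b_i^2=o(1)$. This also bounds the variance of $v^H(Gx)_q$, whose mean is $a(1-v^H(Gh')_q)$. So with probability $1-o(1)$,

$$|v^H(Gx)_q|\ge a(1-\epsilon)-o(1),\qquad\max_{i\in S}b_i=o(1). \tag{8}$$

For $j\in J$, define

$$z_j=\sum_{i\in S\setminus\{j\}}G_{ji}x_i+a(Gh')_j,\qquad m_j=\sum_{i\in S\setminus\{j\}}\|G_{ji}x_i\|^2 .$$

Both are independent of the event $j\in S$. The vector $z_j$ has mean $a(G_{jq}v-h_j)$ and total variance at most $\mathbb Em_j$. Since $p_jp_i/\|h_i\|^2\le K^2$ for $i,j\in J$,

$$\mathbb E\sum_{j\in S}\big(\|z_j\|^2+m_j\big)\le2Y+2\|h\|^2+2K^2Y=O(1).$$

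Fix an outcome for which $|S|\le s$, (8) holds, and this sum is at most $C_0=O(1)$.

**Step 5: Deletion.** As long as some $j\in S$ has $\|z_j\|>\epsilon$, delete one such $j$ from $S$ and recompute $x$ and the vectors $z_i$. If $j$ is the $r$-th deleted index, then its original $z_j$ and $m_j$ satisfy

$$\epsilon<\|z_j\|+\sqrt{(r-1)m_j}\le\sqrt{r\,(\|z_j\|^2+m_j)} .$$

Summing over the deletions gives $\epsilon^2\sum_r1/r\le C_0$. Thus only $O(1)$ indices are deleted, and (8) remains valid.

On the remaining support, $(Gx)_j=x_j+z_j-a(Gh')_j$ has norm at most $1+2\epsilon$. Since $x_q=0$, the maximum principle gives $a(1-\epsilon)-o(1)\le\rho(1+2\epsilon)$. This contradicts (5). ∎

### A.3 A Matrix-Valued Foster Lemma

For a $P\times P$ matrix $X$, put $\tau(X)=\operatorname{Re}\operatorname{tr}X/P$ and $\langle X\rangle=\mathbb E\|X^Hu\|$, where $u$ is a uniform unit vector. Then $\langle\cdot\rangle$ is a norm, every 1-row has $\sum_l\langle B_l\rangle\le1$, and

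$$|\tau(X)|\le\langle X\rangle,\qquad\langle XY\rangle\le\langle X\rangle\|Y\|,\qquad\|X\|_F^2\le\tfrac4\pi P\langle X\rangle^2. \tag{9}$$

For the last inequality, let $g$ be a standard complex Gaussian vector. The singular value decomposition and concavity of the square root give $\mathbb E\|X^Hg\|\ge\|X\|_F\,\mathbb E|g_1|=\frac{\sqrt\pi}2\|X\|_F$. On the other hand, $\mathbb E\|X^Hg\|\le\sqrt P\langle X\rangle$.

Let $V$ be a finite set. Let $B=(B_{il})_{i,l\in V}$ have $B_{ii}=0$, and suppose that each block row is a $\rho$-row with $\rho<1$. A path $\sigma=(i_0,\dots,i_r)$ has weight $B(\sigma)=B_{i_0i_1}\cdots B_{i_{r-1}i_r}$. Induction on the length gives two facts about paths from a fixed vertex:

- the weights of the paths of length $r$ form a $\rho^r$-row, so all path sums converge absolutely;
- the weights of a prefix-free family, in which no path extends another, form a 1-row.

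Both facts also hold when parallel edges are allowed.

Let $\partial$ be a symbol outside $V$. For $j\in V$ and $n\in(V\setminus\{j\})+\partial$, let $R_{j,n}$ be the total weight of the paths that start at $j$, avoid $n$, and end at their first return to $j$.

**Lemma 3.** *For at least half of the vertices $j\in V$, some $n$ satisfies $\tau(I-R_{j,n})>1/32$.*

The proof adapts Foster's theorem [16]: in an electrical network, the products of edge conductance and effective resistance sum to at most the number of vertices.

*Proof.* Let $\mathcal W_i$ be the family of nonzero vectors $B(\sigma)^He_a$, indexed by $a\le P$ and by the paths $\sigma$ ending at $i$, including the path of length zero. Put

$$\Sigma_i=\sum_{w\in\mathcal W_i}\|w\|\,\hat w\hat w^H\succeq I.$$

For $w\in\mathcal W_i$ and $l\in V$, write $w_l=B_{il}^Hw$. Define conductances, and linear functionals of $g\in(\mathbb C^P)^V$, by

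$$c_{w,l}=\|w_l\|,\qquad b_{w,l}(g)=\hat w^Hg_i-\hat w_l^Hg_l,$$

$$c_{w,\partial}=\|w\|-\sum_l\|w_l\|,\qquad b_{w,\partial}(g)=\hat w^Hg_i .$$

Terms with zero conductance are omitted. The nonzero vectors $w_l$, together with $e_1,\dots,e_P$, make up $\mathcal W_l$. Expanding the squares therefore gives

$$\mathcal E(g):=\|g\|^2+\sum_{w,n}c_{w,n}|b_{w,n}(g)|^2=2\operatorname{Re}\sum_ig_i^H\Sigma_i\big((I-B)g\big)_i .$$

Write $\mathcal E(g)=g^H\Lambda g$, and put $r_{w,n}=\max_{g\ne0}|b_{w,n}(g)|^2/\mathcal E(g)$. Then

$$\sum_{w,n}c_{w,n}r_{w,n}=\operatorname{tr}(I-\Lambda^{-1})\le P|V|. \tag{10}$$

Fix a vertex $j$ with $\tau(I-R_{j,n})\le1/32$ for all $n$. It suffices to show that $\mathcal W_j$ contributes at least $2P$ to (10).

Let $U_n(i)$ be the total weight of the paths from $i$ that avoid $n$ and stop on first reaching $j$. Thus $U_n(j)=I$, $U_n(n)=0$ and $\|U_n(i)\|\le1$. Also, $(I-B)U_n$ vanishes outside $\{j,n\}$ and equals $I-R_{j,n}$ at $j$.

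For $w\in\mathcal W_j$, the test vector $g=U_n\Sigma_j^{-1}\hat w$ gives $r_{w,n}\ge m_w^2/E_{w,n}$, where

$$m_w=\hat w^H\Sigma_j^{-1}\hat w,\qquad E_{w,n}=\mathcal E(g)=2\operatorname{Re}\,\hat w^H(I-R_{j,n})\Sigma_j^{-1}\hat w>0 .$$

By the definition of $\Sigma_j$,

$$\sum_{w\in\mathcal W_j}\|w\|m_w=P,\qquad\sum_{w\in\mathcal W_j}\|w\|E_{w,n}=2P\,\tau(I-R_{j,n})\le P/16. \tag{11}$$

To use (11), we must control how the conductances depend on the direction of $w$. Put $p_l=\langle B_{jl}\rangle$ for $l\in V$, and $p_\partial=1$. Since $R_{j,\partial}=\sum_lB_{jl}U_\partial(l)$, we have $31/32\le\sum_{l\in V}p_l\le1$.

Let $u$ be a uniform unit vector. Convexity and the symmetry of $u$ give

$$\sum_{l\in V}\max\{\|B_{jl}^H\hat w\|,\,p_l\}\le\sum_{l\in V}\mathbb E\|B_{jl}^H(\hat w+u)\|\le\mathbb E\|\hat w+u\|\le\sqrt2 .$$

Hence the truncated conductances $c'_{w,n}=\min\{c_{w,n},\,p_n\|w\|\}$ satisfy

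$$\sum_nc'_{w,n}\ge\big(1-\sqrt2+\tfrac{31}{32}\big)\|w\|\ge\|w\|/2.$$

Now sum over $w\in\mathcal W_j$ and all $n$. By Cauchy–Schwarz, (11) and $\sum_np_n\le2$,

$$\sum c_{w,n}r_{w,n}\ge\frac{\big(\sum c'_{w,n}m_w\big)^2}{\sum c'_{w,n}E_{w,n}}\ge\frac{(P/2)^2}{P/8}=2P.\qquad∎$$

### A.4 Proof of Theorem 2

In classical potential theory, kernels with a maximum principle are Green functions of Markov chains [17]. Here the principle holds only on small sets. We therefore construct an approximate chain $B$, and show that $I-B$ maps suitable vectors in the range of $G$ to the columns of a matrix of high rank.

For $|S|\le s$, the maximum principle makes $G_{SS}$ invertible. Thus $\operatorname{rank}G\ge Ps$, which settles the case $s<4096$. Otherwise we discard blocks so that $s\le Q\le s^2/100$. The new $Q$ is at least $1/101$ times the original $\min\{Q,s^2\}$.

**Step 1: Interpolation.** For $j\in S$, let $L_j^S(i)$ be block $j$ of $G_{iS}G_{SS}^{-1}$. Put $L_j^S=0$ for $j\notin S$. Then:

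- **(L1)** $L_j^S(i)=\delta_{ij}I$ for $i\in S$.
- **(L2)** $(L_j^S(i))_j$ is a $\rho$-row for $i\notin S$.
- **(L3)** $L_j^S(i)=\sum_{z\in T}L_z^T(i)L_j^S(z)$ for $S\subseteq T$.

Property (L2) is the maximum principle combined with (F1). Property (L3) holds because $G_{\cdot T}G_{TT}^{-1}$ recovers each vector in the range of $G_{\cdot T}$ from its blocks in $T$.

Let $S_0$ be a uniformly random set of $m=\lfloor s/2\rfloor$ blocks. For each $i$, (L1), (L2) and the symmetry among the elements of $S_0+j$ give

$$\mathbb E\sum_{j\notin S_0}\langle L_j^{S_0+j}(i)\rangle\le\frac{Q-m}{m+1}.$$

Fix $S_0$ such that the total of these sums over $i$ is at most $2Q(Q-m)/s$. For $i\notin S_0$, let

$$A(i)=\{j\notin S_0+i:\ \langle L_j^{S_0+j}(i)\rangle\ge1/6\}.$$

At least half of these indices $i$ have $|A(i)|\le24Q/s\le s/4$. They form a set $V$ with $|V|\ge Q/4$. Replace $A(i)$ by $A(i)\cap V$.

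From now on all indices lie in $V$, all sets $S,T$ have size at most $s/2$, and $L_j^S$ stands for $L_j^{S_0\cup S}$. Properties (L1)–(L3) persist, because these functions vanish on $S_0$.

**Step 2: The approximate chain.** Put $k=\lfloor s/8\rfloor\ge512$. We claim that each $i\in V$ has a random set $S_i$, with $A(i)\subseteq S_i\subseteq V\setminus\{i\}$ and $|S_i|\le s/2-2$, such that

$$\mathbb E\sum_{z\in U\setminus S_i}\langle L_z^{S_i\cup U}(i)\rangle\le\frac1k\quad\text{for all }U\subseteq V\setminus\{i\},\ |U|\le2. \tag{12}$$

By the minimax theorem, it suffices to prove this on average for an arbitrary distribution of $U$. Draw independent copies $U_1,\dots,U_k$, and put

$$T=A(i)\cup\bigcup_bU_b,\qquad T_a=A(i)\cup\bigcup_{b\ne a}U_b.$$

The sets $U_a\setminus T_a$ are disjoint, so $\sum_a\sum_{z\in U_a\setminus T_a}\langle L_z^T(i)\rangle\le1$. By symmetry, the term $a=1$ has mean at most $1/k$. Since $T_1$ is independent of $U_1$, the claim follows.

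Define $B_{il}=\mathbb E\,L_l^{S_i}(i)$. This matrix satisfies the assumptions of Lemma 3. Put

$$F_{j,n}=L_j^{\{j,n\}},\qquad\Delta_{j,n}=(I-B)F_{j,n},$$

where $n=\partial$ is omitted from index sets. For all $i$ we have $\|F_{j,n}(i)\|\le1$ and $\|\Delta_{j,n}(i)\|\le2$.

Let $i\notin U=\{j,n\}$, and write $S=S_i$ and $F=F_{j,n}$. By (L1) and (L3),

$$F(i)-\sum_lL_l^S(i)F(l)=\sum_{z\in U\setminus S}L_z^{S\cup U}(i)\Big[F(z)-\sum_lL_l^S(z)F(l)\Big].$$

Each bracket has norm at most 2. Taking expectations and using (12), we get

$$\langle\Delta_{j,n}(i)\rangle\le2/k\qquad\text{for }i\notin\{j,n\}. \tag{13}$$

**Step 3: The diagonal blocks.** We show that

$$\tau(I-R_{j,n})\le8\big(\tau(\Delta_{j,n}(j))+1/k\big). \tag{14}$$

Fix $j$ and $n$. Write $F=F_{j,n}$ and $\delta=\tau(\Delta_{j,n}(j))$. For $i,l\ne n$, (L3) gives $B_{il}=B^0_{il}+B^1_{il}$, where

$$B^0_{il}=\mathbb E\,L_l^{S_i+n}(i),\qquad B^1_{il}=\mathbb E\big[L_n^{S_i+n}(i)\,L_l^{S_i}(n)\big].$$

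For $n=\partial$ we take $B^1=0$. We record four properties of this splitting.

(a) The combined family $(B^0_{il},B^1_{il})_{l\ne n}$ is a $\rho$-row. This follows by applying (L2) first at $n$ and then at $i$.

(b) We have $\sum_{l\ne n}\langle B^1_{jl}\rangle\le1/k$. This follows from (12) with $U=\{n\}$, since the product defining $B^1_{jl}$ vanishes when $n\in S_j$.

(c) If $i\ne n$ and $j\in A(i)$, then $F(i)=\sum_{l\ne n}B^0_{il}F(l)$. This follows from (L3), because $\{j,n\}\subseteq S_i+n$ and $F(n)=0$.

(d) If $i\notin\{j,n\}$ and $j\notin A(i)$, then $|\tau(XF(i))|\le\frac34\langle X\rangle$ for every $X$. Indeed, the identity $L_j^{\{j\}}(i)=F(i)+L_n^{\{j,n\}}(i)L_j^{\{j\}}(n)$ gives $\langle F(i)\rangle\le\frac16+1-\langle F(i)\rangle$, so $\langle F(i)\rangle\le\frac7{12}$. For $n=\partial$ this bound is immediate. Now use Cauchy–Schwarz, (9) and $\frac4\pi\cdot\frac7{12}<\frac34$.

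Regard $B^0$ and $B^1$ as parallel edges on $V\setminus\{n\}$. Follow $B^0$-edges from $j$, and stop on arriving at any vertex $i$ with $j\notin A(i)$. This includes a return to $j$. Let $\mathcal P_0$ consist of the stopped paths that end at $j$, and let $\mathcal P_1$ consist of the others. Iterating (c) gives

$$\sum_{l\ne n}B^0_{jl}F(l)=\sum_{\sigma\in\mathcal P_0}B^0(\sigma)+\sum_{\sigma\in\mathcal P_1}B^0(\sigma)F(\text{end of }\sigma).$$

Let $\xi=\tau\big(\sum_{\mathcal P_0}B^0(\sigma)\big)$. The family $\mathcal P_0\cup\mathcal P_1$ is prefix-free, so $\sum_{\mathcal P_1}\langle B^0(\sigma)\rangle\le1-\xi$. Apply $\tau$ to the last display, using (b) on the left and (d) on the right:

$$1-\delta-1/k\le\xi+\tfrac34(1-\xi).$$

Thus $1-\xi\le4(\delta+1/k)$.

The first-return paths in which both kinds of edges are allowed also form a prefix-free family. This family contains $\mathcal P_0$ and has total weight $R_{j,n}$. By (a), its members outside $\mathcal P_0$ have total $\langle\cdot\rangle$-weight at most $1-\xi$. Hence $\tau(R_{j,n})\ge\xi-(1-\xi)$, which proves (14).

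**Step 4: Rank.** By Lemma 3 and (14), there is a set $J\subseteq V$ with $|J|\ge Q/8$ in which every $j$ has an index $n(j)$ satisfying

$$\tau(\Delta_{j,n(j)}(j))\ge\frac1{256}-\frac1k\ge\frac1{512}.$$

Let $Z=(\Delta_{j,n(j)}(i))_{i,j\in J}$. Its columns are images of vectors in the range of $G$ under one linear map, so $\operatorname{rank}Z\le\operatorname{rank}G$. Also $|\operatorname{tr}Z|\ge P|J|/512$.

In each block column, (13) covers all but at most two blocks, and those have norm at most 2. Using (9), $k\ge s/9$ and $Q\le s^2/100$, we obtain

$$\|Z\|_F^2\le P|J|\Big(8+\frac{16Q}{\pi k^2}\Big)\le13P|J| .$$

Now (F3) gives $\operatorname{rank}G\ge PQ/(13\cdot2^{21})$. After accounting for the discarded blocks, this proves the theorem with $c=10^{-10}$. ∎

### A.5 Proof of Theorem 3

**Step 1: A norm on each block.** In part 1, take $\lambda\in(\rho,1)$, $\beta=\lambda/(1-\lambda)$ and a large $T$. In part 2, take $\lambda=1$ and $\beta=T$. Define

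$$\nu_q(v)=\max_{t<T}\lambda^{t+1}\|G^{(t)}_{qq}v\|.$$

By (3),

$$\|e_q\otimes v\|_{[T]}=\max\Big\{\|v\|/\zeta,\ \max_{t<T}\|G^{(t)}_{qq}v\|\Big\}.$$

For $v\ne0$ this exceeds $\lambda^{-T}\|v\|/\zeta$, by (4) in part 1 and by hypothesis in part 2. Hence $\nu_q(v)\ge\|v\|/\zeta$, and $\nu_q$ is a norm.

Let $x$ be $s$-block-sparse with $\nu_j(x_j)\le1$ for all $j$. For $t<T$, splitting off block $q$ and using (3) gives

$$\|(G^{(t)}x)_q\|\le\lambda^{-t-1}+\|x-e_q\otimes x_q\|_{[t]} .$$

By induction on $t$, all such $x$ satisfy $\|x\|_{[t]}\le\sum_{r=0}^t\lambda^{-r}$. Using (3) again,

$$\lambda^{t+1}\|(G^{(t)}x)_q\|\le\beta\qquad\text{if }t<T\text{ and }x_q=0. \tag{15}$$

**Step 2: John's position.** We use John's theorem for complex norms [20]. After a linear change of coordinates in block $q$, we have $\nu_q\le\|\cdot\|$, and there are unit vectors $v_a$ and numbers $c_a>0$ with

$$\nu_q(v_a)=1,\qquad\sum_ac_av_av_a^H=I.$$

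Make this change in every block, so that $\Phi$ and all $G^{(t)}$ are multiplied on the right by one invertible block-diagonal matrix. Let $\Pi$ be the orthogonal projector onto the range of the new $\Phi^H$.

For each $v=v_a$, choose $t<T$ and a unit vector $u$ with $\lambda^{t+1}u^HG^{(t)}_{qq}v=1$. The vector $f$ with blocks $f_j=\lambda^{t+1}(G^{(t)}_{qj})^Hu$ lies in the range of $\Pi$. It satisfies $f_q^Hv=1$ and $\|f_q\|\le1$.

By (15) and (F1), the norms of any $s$ other blocks of $f$ sum to at most $\beta$. Hence (F2) gives

$$v^H\Pi_{qq}v\ge\frac{|f_q^Hv|^2}{\|f\|^2}\ge\frac1{1+\beta^2\max\{1,Q/s^2\}} .$$

Multiply by $c_a$ and sum over $a$ and $q$. Since $\sum_ac_a=P$,

$$N\ge\operatorname{tr}\Pi\ge\frac{PQ}{1+\beta^2\max\{1,Q/s^2\}} .$$

This rearranges to $\beta\ge\omega$, which is part 2. Letting $\lambda\downarrow\rho$ gives part 1. ∎
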